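# α-Fair Insurance Pricing: The Minimax Cost of Solvency

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurer that learns premiums from data cannot observe whether a given risk class pays for itself. Zhang, Liu and Shi (2026) introduced α-fair individually solvent premiums. They bounded the excess risk by a statistical term of order $n^{-1/2}$ plus a fairness bias, with solvency holding up to a tolerance. We sharpen each part of that theorem and determine the statistical cost of solvency. The worst-case bias is exactly $\Gamma^2$, where $\Gamma=(\alpha\mu_{\max}-\mu_{\min})_+/(1+\alpha)$. The statistical term improves to $r_n=O(\log n/n)$, even for unbounded claims, and plug-in estimates give exact solvency at a cost quadratic in their error. Our main result concerns pricing without plug-in estimates. If at most a fraction $q$ of risk classes may be insolvent, the minimax excess risk over the optimal fair premium in a well-specified model is, up to universal constants,

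$$\min\big\{\mu_{\max}^2,\ |\mathcal D|\,v,\ v/\alpha,\ v+(\Gamma v)^{2/3}\big\},\qquad v=r_n/q,$$

where $|\mathcal D|$ is the number of protected groups. We also determine the rate under misspecification. The optimal rule charges a tail average of the statistically plausible fair premiums, plus a small loading.

## 1 Introduction

Insurance prices answer to two demands. They should track expected losses, and they should not differ too much across protected groups. Zhang, Liu and Shi (2026), henceforth ZLS, connect these demands through a parameter $\alpha$. Within each risk class, the lowest premium must be at least $\alpha$ times the highest, and the average premium must cover the average loss. The most accurate such rule is the α-Fair Individual Solvent Premium (α-FISP).

The two constraints differ statistically. Fairness can be read off the tariff, whereas solvency depends on an unknown conditional mean. ZLS impose solvency through plug-in estimates with a slack $\eta_n$. For bounded claims, their main theorem states that with probability at least $1-\delta$,

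$$\mathcal R(\hat f)-\mathcal R(\mu_D)\le 8M\,\mathfrak R_n(\mathcal F_\alpha)+6M^2\sqrt{\frac{\log(4/\delta)}{2n}}+\mu_{\max}^2\Big(R_\mu-\frac1\alpha\Big)_+^2. \tag{1}$$

Here $\mu_D$ is the actuarially fair premium, $M$ is the sum of the bounds on claims and premiums, $\mathfrak R_n$ is Rademacher complexity, and $R_\mu=\mu_{\max}/\mu_{\min}$. The proof of their corollary bounds the fraction of classes with a deficit above $\tau$ by $2\eta_n/\tau$. This allows every class to be slightly insolvent.

We ask how much accuracy must be given up to remove that tolerance. At the population level the answer is none, because the best fair premium is automatically solvent. In finite samples the cost is positive, and we determine it up to universal constants.

## 2 Related Work

### 2.1 Fairness and Constraints in Machine Learning

Chzhen and Schreuder (2022) and Fukuchi and Sakuma (2023) study minimax regression under demographic parity. Boero et al. (2026) learn under pointwise constraints that can be checked on each observation. Individual solvency cannot be checked in this way.

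Fast rates for squared loss without a solvency requirement are known (Audibert, 2007; Lecué and Mendelson, 2009; Rakhlin, Sridharan and Tsybakov, 2017). Our preliminary estimator combines an empirical net, median-of-means and midpoints, following Mourtada, Vaškevičius and Zhivotovskiy (2021). We claim no novelty for that step and prove it because later steps use its intermediate estimates.

Kearns and Schapire (1994) and Simon (1996) study estimation of a conditional mean to a given accuracy on most inputs. Simon's lower bound is the closest predecessor of ours, but it is two-sided and involves no fairness constraint. Our weighting scheme draws on weighted majority (Littlestone and Warmuth, 1994), its one-sided use in apple tasting (Helmbold, Littlestone and Long, 2000), and stable lotteries (Cheng et al., 2020).

### 2.2 Fairness in Insurance Pricing

Lindholm et al. (2022) construct discrimination-free premiums. Denuit, Michaelides and Trufin (2026) relate balance and fairness through multicalibration. Hansen, Weber and Wüthrich (2026) analyze population-level trade-offs among risk adequacy, portfolio coverage and anti-discrimination. To our knowledge, (1) and its corollary are the best existing finite-sample guarantees for α-FISP.

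### 2.3 Our Contribution

First, we solve the population problem and obtain the exact worst-case bias. It is smaller than the bias in (1) by the factor $R_\mu^2(1+1/\alpha)^2$. Second, with the plug-in estimates of ZLS, we obtain a fast rate together with solvency in every class. We need neither bounded claims nor a lower bound on group probabilities. Third, without plug-in estimates, we prove matching upper and lower bounds on the cost of solvency. They agree in their dependence on the sample size, model complexity, confidence level, insolvent fraction, fairness budget, number of groups and approximation error, including logarithms.

## 3 Problem Formulation

### 3.1 Preliminaries

We observe $n$ independent copies of $(X,D,Y)$. The risk class is $X\in\mathcal X$, the protected attribute is $D\in\mathcal D=\{d_1,\dots,d_{|\mathcal D|}\}$ with $|\mathcal D|\ge2$, and the claim is $Y\ge0$. Write

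$$\mu_D=\mathbb E[Y\mid X,D],\qquad \mu_k(x)=\mathbb E[Y\mid X=x,D=d_k],\qquad p_{k|x}=\mathbb P(D=d_k\mid X=x).$$

Let $\mathbb E_x$ denote expectation given $X=x$, and $\|\cdot\|$ the norm of $L^2(\mathbb P_{X,D})$. The risk of a premium $f$ is $\mathcal R(f)=\mathbb E(f(X,D)-Y)^2$. The letters $c,C$ denote positive universal constants that may change from line to line. Function classes are assumed to satisfy the usual measurability conditions.

**Assumption 3.1 (Claims).** For known $0\le a\le b\le\sigma$ with $b>0$, we have $a\le\mu_k(x)\le b$ and $\mathbb E[Y^2\mid X,D]\le\sigma^2$.

Thus $a=\mu_{\min}$ and $b=\mu_{\max}$. If $Y\le B$, as in ZLS, one may take $b\le B$ and $\sigma^2=bB$.

### 3.2 α-Fairness and Individual Solvency

Fix $\alpha\in(0,1]$. Both definitions below are due to ZLS.

**Definition 3.2 (α-Fairness).** A square-integrable $f:\mathcal X\times\mathcal D\to[0,\infty)$ is *α-fair*, or simply *fair*, if $f(x,d)\ge\alpha f(x,d')$ for all $x,d,d'$.

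**Definition 3.3 (Individual Solvency).** The margin of $f$ at $x$ is $IS_f(x)=\mathbb E_x[f-\mu_D]$. The class $x$ is *solvent* if $IS_f(x)\ge0$.

Fairness is preserved by averaging and by truncation from above at $b$. It is also preserved by adding, or multiplying by, a bounded nonnegative function of $x$.

### 3.3 Constrained Optimization

The α-FISP, denoted $f_\alpha$, minimizes $\mathcal R$ over all fair premiums that are solvent in every class. Put $\mathcal E(f)=\mathcal R(f)-\mathcal R(f_\alpha)$. We seek a fair estimator $\hat f$ for which both $\mathcal E(\hat f)$ and the insolvent fraction $\mathbb P_X(IS_{\hat f}<0)$ are small.

## 4 Properties of the Fair Pricing Optimization

We first solve the population problem, then state the finite-sample theorem, and finally describe the two operations behind the optimal estimator. Proofs are in the appendix. Set

$$\Gamma=\frac{(\alpha b-a)_+}{1+\alpha}.$$

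**Proposition 4.1 (Form and Bias of α-FISP).** Let $t(x)$ be the smallest root in $[0,b]$ of

$$\alpha\,\mathbb E_x(\alpha t-\mu_D)_+=\mathbb E_x(\mu_D-t)_+. \tag{2}$$

Then $f_\alpha$ is $\mu_D$ clipped to $[\alpha t(x),t(x)]$. With $u=f_\alpha-\mu_D$, the following hold.

(i) For every fair $f$, solvent or not, $\mathbb E_x[uf]\ge0$ and

$$\mathcal E_x(f):=\mathbb E_x(f-\mu_D)^2-\mathbb E_xu^2=\mathbb E_x(f-f_\alpha)^2+2\,\mathbb E_x[uf]. \tag{3}$$

In particular $\mathcal E(f)\ge\|f-f_\alpha\|^2$, so the solvency constraint is redundant.

(ii) $\mathcal R(f_\alpha)-\mathcal R(\mu_D)=\|u\|^2\le\Gamma^2$. For every $a,b,\alpha$, some distribution attains equality.

The finite-sample result uses two further assumptions. The second is needed only in part (i) of the theorem.

**Assumption 4.2 (Covering Numbers).** $\mathcal F_\alpha$ is a nonempty class of fair premiums with values in $[0,b]$. For some $V\ge4$ and $A\ge e$, every finitely supported probability measure $Q$ and every $\epsilon\in(0,1]$,

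$$\log N\big(b\epsilon,\mathcal F_\alpha,L^2(Q)\big)\le V\log(A/\epsilon),$$

with centers in $\mathcal F_\alpha$.

**Remark 4.3.** The range restriction is harmless, since truncation at $b$ increases neither risk nor covering numbers. ZLS state their covering condition only for $Q=\mathbb P_{X,D}$. Their use of Dudley's inequality requires it for empirical measures, so we state the uniform version. Remark 4.6 gives a result that needs neither version.

**Assumption 4.4 (Plug-in Estimation Error).** We have estimates $\hat\mu_k(x)$ and probability vectors $(\hat p_{k|x})_k$ such that $|\hat\mu_k(x)-\mu_k(x)|\le\epsilon_\mu$ and $\sum_k|\hat p_{k|x}-p_{k|x}|\le\epsilon_p$ for all $x$ and $k$. Put $\epsilon_*=\epsilon_\mu+b\epsilon_p$.

Let $\varepsilon_n$ be the least $\varepsilon\in(0,1]$ satisfying

$$nb^2\varepsilon\ge\sigma^2\big(V\log(A/\varepsilon)+\log(1/\delta)\big),$$

or $1$ if there is none, and set $r_n=b^2\varepsilon_n$. For $n\ge V$,

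$$r_n\le\frac{\sigma^2\big(V\log(An/V)+\log(1/\delta)\big)}{n}.$$

Finally, define

$$\Phi(v)=\min\Big\{|\mathcal D|\,v,\ \frac v\alpha,\ v+(\Gamma v)^{2/3}\Big\},\qquad \Psi(v)=\min\Big\{\frac v{\alpha^2},\ v+\Gamma\sqrt v\Big\}.$$

**Theorem 4.5.** Let Assumptions 3.1 and 4.2 hold, let $\delta\in(0,1)$, and suppose some $f^\circ\in\mathcal F_\alpha$ has $\mathcal E(f^\circ)\le\omega$. For $q\in(0,1]$, put

$$\Lambda=\min\big\{b^2,\ \Phi(r_n/q)+\Psi(\omega/q)\big\}.$$

**(i) With plug-in estimates.** Under Assumption 4.4, for each $\tau\ge0$ there is a fair estimator with $IS_{\hat f}(x)\ge-\tau$ for every $x$ such that, with probability at least $1-\delta$,

$$\mathcal R(\hat f)\le\inf_{f\in\mathcal F_\alpha}\mathcal R(f)+Cr_n+(2\epsilon_*-\tau)_+^2 .$$

Consequently,

$$\mathcal R(\hat f)-\mathcal R(\mu_D)\le\Gamma^2+\omega+Cr_n+(2\epsilon_*-\tau)_+^2 .$$

**(ii) Without plug-in estimates.** Given $q$ and $\omega$, there is a fair estimator such that, with probability at least $1-\delta$,

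$$\mathbb P_X(IS_{\hat f}<0)\le q\qquad\text{and}\qquad\mathcal E(\hat f)\le C\Lambda .$$

Consequently, $\mathcal R(\hat f)-\mathcal R(\mu_D)\le\Gamma^2+C\Lambda$.

**(iii) Optimality.** Suppose $b\ge2a$, $q\le1/128$ and $\delta\le1/64$. For all values of the other parameters, there are a finite $\mathcal X$ and a class satisfying Assumption 4.2 with the following property. For every fair estimator, possibly randomized, there is a distribution satisfying Assumption 3.1 and $\min_{\mathcal F_\alpha}\mathcal E\le\omega$ under which, with probability greater than $\delta$,

$$\mathbb P_X(IS_{\hat f}<0)>q\qquad\text{or}\qquad\mathcal E(\hat f)>c\Lambda .$$

**Remark 4.6.** The proof of (1) takes a particular fair and solvent comparator to belong to the hypothesis class. The parameter $\omega$ makes the approximation requirement explicit, and the first inequality in (i) applies to every comparator in the class.

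The violation bound $2\eta_n/\tau$ of ZLS is informative only when $\tau>2\eta_n$, and their slack satisfies $\eta_n\ge\epsilon_*$. For every such $\tau$, part (i) gives no violation at all and its last term vanishes. Taking $\tau=0$ gives exact solvency at cost $4\epsilon_*^2$.

The solvency correction in (i) applies to any fair premium with values in $[0,b]$. For bounded claims it can be applied to the empirical risk minimizer over $\mathcal F_\alpha$. Part (i) then holds with no covering assumption, with $Cr_n$ replaced by the first two terms of (1).

**Remark 4.7.** Take $\omega=0$ and the parameter range of (iii). With two protected groups, the minimax cost is of order $\min\{b^2,r_n/q\}$ for every $\alpha$. With many groups and large $n$, it is of order

- $r_n/q$ when $\alpha\le1/R_\mu$, where fairness never binds;
- $\min\{|\mathcal D|,1/\alpha\}\,r_n/q$ when $\alpha>1/R_\mu$.

Solvency is therefore hardest to secure under a mild fairness requirement that can still bind.

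**Corollary 4.8.** Under the hypotheses of Theorem 4.5, the following hold.

(i) Without plug-in estimates, a single fair estimator satisfies, with probability at least $1-\delta$, both $\mathcal E(\hat f)\le\omega+Cr_n$ and $\mathbb P_X(IS_{\hat f}<-\tau)\le(\omega+Cr_n)/\tau^2$ for all $\tau>0$.

(ii) Let $b\ge2a$ and $\delta\le1/64$. Even with $\omega=\epsilon_p=0$, for every $n$, a guarantee of exact solvency and $\mathcal E(\hat f)\le E_0$ with probability $1-\delta$ requires $E_0\ge c\min\{\epsilon_\mu^2,b^2\}$ in the worst case.

The estimator in Theorem 4.5(ii) raises premiums in two ways. The first is a loading. A flat surcharge can have a cost of first order in its size, whereas a proportional surcharge has a cost of second order.

**Proposition 4.9 (Loading).** For every fair $f$ and $h>0$, there is a fair $f^h\ge f+h$, computable from $f,h,\alpha,\Gamma$, such that

$$\mathcal E(f^h)\le2\mathcal E(f)+3\Psi(h^2).$$

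Loading alone gives $\Psi(r_n/q)$ in place of $\Phi(r_n/q)$. The second operation closes this gap by raising prices where plausible premiums disagree.

**Proposition 4.10 (Tail Envelope).** Let $\mathcal C$ be a fixed finite set of fair premiums with $\mathcal E(f)\le\rho$ for all $f\in\mathcal C$, and let $\beta\in(0,1]$. From $m$ independent copies of $(X,D)$, one can compute fair premiums $T_1,T_2$ such that

$$\mathcal E(T_j)\le2\rho/\beta,\qquad\|(g-T_j)_+\|^2\le4\rho\quad\text{for all } g\in\mathcal C .$$

For each fixed $g\in\mathcal C$, each of the following holds with probability at least $1-\delta'$:

$$\mathbb P_X\big(\exists d:\ g(X,d)>T_1(X,d)\big)\le4|\mathcal D|\beta+\frac{4\log(|\mathcal C|/\delta')}m,$$

$$\mathbb P_{X,D}(g>T_2)\le4\beta+\frac{4\log(|\mathcal C|/\delta')}m .$$

## 5 Numerical Illustration

The table evaluates the two bias formulas in units of $\mu_{\max}^2$ at $R_\mu=10$, a value ZLS describe as typical of personal lines.

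| $\alpha$ | 0.2 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|
| Bias term in (1) | 25 | 64 | 76.56 | 81 |
| Exact worst case $\Gamma^2$ | 0.0069 | 0.0711 | 0.1512 | 0.2025 |

## 6 Conclusion

Individual solvency costs nothing once the distribution is known, and Theorem 4.5 gives its minimax cost when the distribution must be learned. Three limitations remain. The estimators enumerate a net and are not computationally efficient in general. The estimator in part (ii) needs an upper bound on the approximation error. Finally, the lower bounds involving $\alpha$ and $|\mathcal D|$ use risk classes in which some groups are absent, so a positive lower bound on $p_{k|x}$ may reduce those factors.

## References

- Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Boero, I., I. Hounie, L. Chamon and A. Ribeiro (2026). Everywhere learning: Artificial intelligence with pointwise constraints. arXiv:2606.01557.
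- Cheng, Y., Z. Jiang, K. Munagala and K. Wang (2020). Group fairness in committee selection. *ACM Trans. Econ. Comput.* 8.
- Chzhen, E. and N. Schreuder (2022). A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.* 50.
- Denuit, M., M. Michaelides and J. Trufin (2026). Balance and fairness through multicalibration in nonlife insurance pricing. arXiv:2603.16317.
- Fukuchi, K. and J. Sakuma (2023). Demographic parity constrained minimax optimal regression under linear model. *NeurIPS*.
- Hansen, W., S. Weber and M. Wüthrich (2026). Risk adequacy and anti-discrimination in insurance pricing: Classification, aggregation, and transfers. arXiv:2610.32614.
- Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Inform. Comput.* 100.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
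- Helmbold, D., N. Littlestone and P. Long (2000). Apple tasting. *Inform. Comput.* 161.
- Kearns, M. and R. Schapire (1994). Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.* 48.
- Lecué, G. and S. Mendelson (2009). Aggregation via empirical risk minimization. *Probab. Theory Relat. Fields* 145.
- Lindholm, M., R. Richman, A. Tsanakas and M. Wüthrich (2022). Discrimination-free insurance pricing. *ASTIN Bull.* 52.
- Littlestone, N. and M. Warmuth (1994). The weighted majority algorithm. *Inform. Comput.* 108.
- Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* 19.
- Mourtada, J., T. Vaškevičius and N. Zhivotovskiy (2021). Distribution-free robust linear regression. arXiv:2102.12919.
- Rakhlin, A., K. Sridharan and A. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.
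- Simon, H. U. (1996). General bounds on the number of examples needed for learning probabilistic concepts. *J. Comput. Syst. Sci.* 52.
- Zhang, T., X. Liu and P. Shi (2026). α-Fair insurance pricing: A fairness continuum. arXiv:2606.14898.

## Appendix A: Deferred Proofs

Propositions 4.9 and 4.10 are used in the proof of the theorem. Their own proofs rely only on Proposition 4.1.

### A.1 Proposition 4.1 Proof

ZLS derive a clipped form with an undetermined solvency multiplier. We verify the classical conditions for projection onto a cone, which show that no multiplier is needed.

The left side of (2) minus the right side is continuous and nondecreasing in $t$. It is nonpositive at $0$ and nonnegative at $b$. The smallest root therefore exists and is measurable in $x$.

Take any root $t$, and let $f_\alpha$ denote the clipped function, which is fair. Then $u=(\alpha t-\mu_D)_+-(\mu_D-t)_+$. Put $\lambda=\mathbb E_xu_+$, so that $\mathbb E_xu_-=\alpha\lambda$ by (2). For every fair $f$,

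$$\mathbb E_x[uf]\ge\lambda\min_df(x,d)-\alpha\lambda\max_df(x,d)\ge0,\qquad \mathbb E_x[uf_\alpha]=\lambda\alpha t-\alpha\lambda t=0 .$$

Expanding $(f-f_\alpha+u)^2$ gives (3), so $f_\alpha$ minimizes risk among all fair premiums. Moreover, $IS_{f_\alpha}(x)=(1-\alpha)\lambda\ge0$. Hence $f_\alpha$ is the α-FISP, and (i) follows.

If $\Gamma=0$, then $\mu_D$ is fair and (ii) is immediate. Otherwise put $t_0=(a+b)/(1+\alpha)$, so that

$$\alpha t_0=a+\Gamma,\qquad t_0=b-\Gamma .$$

Clipping $\mu_D$ to $[\alpha t_0,t_0]$ gives a fair premium within $\Gamma$ of $\mu_D$ everywhere. This proves the bound.

For equality, give $d_1$ probability $1/(1+\alpha)$ and mean $a$, and give $d_2$ probability $\alpha/(1+\alpha)$ and mean $b$. Then $t_0$ solves (2) and $|u|=\Gamma$ almost surely. ∎

### A.2 Theorem 4.5 (i) and (ii) Proof

The constant premium $b$ is fair and solvent, and $\mathcal R(b)-\mathcal R(\mu_D)\le b^2$. Fix a sufficiently small universal $c_1\le1/384$. The constant premium proves (i) if $\varepsilon_n\ge c_1$, and proves (ii) if $\Lambda\ge c_1b^2$. Since $\Lambda\ge r_n$, we may assume $\varepsilon_n<c_1$ in both parts.

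Put $\ell=V\log(A/\varepsilon_n)+\log(1/\delta)$. Then $r_n=\sigma^2\ell/n$ and $n\varepsilon_n\ge\ell\ge4$. Split the sample into three parts of size $m=\lfloor n/3\rfloor\ge n/4$.

**Step 1: reducing to a finite class.** Let $\mathcal G\subset\mathcal F_\alpha$ be a minimal $b\varepsilon_n$-net in the empirical $L^2$ norm of the first part. Then $\log(|\mathcal G|/\delta)\le\ell$. Let $g^\circ$ be the net point nearest to $f^\circ$.

We use Pollard's inequality (see Haussler, 1992). For a class $\mathcal H$ of $[0,1]$-valued functions, the empirical measure $P_m$, and $s>0$,

$$\mathbb P\big(\exists h\in\mathcal H:\ Ph>3P_mh+s\big)\le4\sup_QN\big(s/16,\mathcal H,L^1(Q)\big)\,e^{-sm/64}.$$

Apply it to $\{|f-f^\circ|/b:f\in\mathcal F_\alpha\}$ with $s=512\varepsilon_n$. With probability at least $1-\delta/4$,

$$\mathbb E|g^\circ-f^\circ|\le Cr_n/b,\qquad\mathcal R(g^\circ)-\mathcal R(f^\circ)\le2b\,\mathbb E|g^\circ-f^\circ|\le Cr_n. \tag{4}$$

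**Step 2: estimating risk differences.** Let $\mathcal G_2=\{(g+g')/2:g,g'\in\mathcal G\}$, which contains $\mathcal G$. For $f,g\in\mathcal G_2$, the variable $(f-g)(f+g-2Y)$ has mean $\mathcal R(f)-\mathcal R(g)$ and variance at most $16\sigma^2\|f-g\|^2$.

For $\delta'\le1/2$ and $m\ge C\log(1/\delta')$, median-of-means estimates a mean to within $C\sqrt{\mathrm{Var}\cdot\log(1/\delta')/m}$ with probability $1-\delta'$ (Lugosi and Mendelson, 2019, Theorem 2). Apply this on the second part with $\delta'=\delta/(4|\mathcal G|^4)$, obtaining estimates $\hat\Delta(f,g)$. The size condition holds because $n\ge\ell/c_1$. Also apply Bernstein's inequality to $(f-g)^2\in[0,b^2]$.

Write $\|\cdot\|_m$ for the empirical norm on the second part. For $\kappa^2=Cr_n$ with $C$ large enough, with probability at least $1-\delta/2$ all pairs satisfy

$$|\hat\Delta(f,g)-\mathcal R(f)+\mathcal R(g)|\le\kappa\|f-g\|,$$

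$$\|f-g\|^2\le2\|f-g\|_m^2+\kappa^2,\qquad\|f-g\|_m^2\le2\|f-g\|^2+\kappa^2 .$$

Define the observable score

$$U(f)=\max_{g\in\mathcal G}\big\{\hat\Delta(f,g)+\sqrt2\,\kappa\|f-g\|_m+\kappa^2\big\}.$$

On the preceding event, every $f\in\mathcal G_2$ satisfies

$$\mathcal R(f)-\min_{\mathcal G}\mathcal R\le U(f)\le\max_{g\in\mathcal G}\big\{\mathcal R(f)-\mathcal R(g)+3\kappa\|f-g\|\big\}+3\kappa^2. \tag{5}$$

**Step 3: obtaining the fast rate.** Let $\hat f_0$ minimize $U$ over $\mathcal G_2$, and let $g^*$ minimize $\mathcal R$ over $\mathcal G$. Among the $g\in\mathcal G$ with $\mathcal R(g)-\mathcal R(g^*)\le3\kappa\|g-g^*\|$, choose $g_1$ farthest from $g^*$, at distance $\Delta$. Considering separately the $g$ that do and do not satisfy this condition gives

$$\mathcal R(g^*)-\mathcal R(g)+3\kappa\|g-g^*\|\le3\kappa\Delta\qquad\text{for all }g\in\mathcal G .$$

The midpoint $f=(g^*+g_1)/2$ has $\|f-g^*\|=\Delta/2$ and $\mathcal R(f)\le\mathcal R(g^*)+\frac32\kappa\Delta-\Delta^2/4$. By (5),

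$$U(f)\le6\kappa\Delta-\Delta^2/4+3\kappa^2\le39\kappa^2 .$$

Hence $\mathcal R(\hat f_0)\le\min_{\mathcal G}\mathcal R+39\kappa^2$. The construction of $\hat f_0$ does not involve $f^\circ$, so we may apply (4) to an $f^\circ$ whose risk is within $r_n$ of the infimum. This gives

$$\mathcal R(\hat f_0)\le\inf_{\mathcal F_\alpha}\mathcal R+Cr_n. \tag{6}$$

**Step 4: correcting with plug-in estimates.** For fair $f$ with values in $[0,b]$, let $\widehat{IS}_f(x)=\sum_k(f(x,d_k)-\hat\mu_k(x))\hat p_{k|x}$. As in ZLS,

$$\widehat{IS}_f(x)-IS_f(x)=\sum_k\big(f(x,d_k)-\mu_k(x)\big)(\hat p_{k|x}-p_{k|x})+\sum_k\big(\mu_k(x)-\hat\mu_k(x)\big)\hat p_{k|x},$$

which is at most $\epsilon_*$ in absolute value.

Add $s(x)=(\epsilon_*-\tau-\widehat{IS}_f(x))_+$ to every premium in class $x$. The result is fair and has margin $IS_f+s\ge-\tau$. Where $s>0$, we have $IS_f<IS_f+s\le2\epsilon_*-\tau$. The conditional risk there changes by

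$$(IS_f+s)^2-IS_f^2\le(IS_f+s)_+^2\le(2\epsilon_*-\tau)_+^2 .$$

Taking $f=\hat f_0$ proves (i).

**Step 5: collecting the plausible premiums.** Return to the $f^\circ$ of the statement, and put $\rho=\omega+r_n$. Proposition 4.1 gives $\|g^\circ-g\|\le\sqrt{\mathcal E(g^\circ)}+\sqrt{\mathcal E(g)}$. Using (4), (5) and $3\kappa\sqrt y\le y+9\kappa^2/4$, we obtain

$$U(g^\circ)\le2\mathcal E(g^\circ)+8\kappa^2\le C_1\rho$$

for a universal $C_1$. Let $\mathcal C=\{f\in\mathcal G:U(f)\le C_1\rho\}$, and output $b$ if this set is empty. On the events above, $\mathcal C$ contains $g^\circ$. By (4) and (5), each of its members has $\mathcal E(f)\le C\rho$.

**Step 6: forming the envelope.** Both $\Phi$ and $\Psi$ are increasing and concave, vanish at zero, and are therefore subadditive. Also $\Phi\le2\Psi$, because $(\Gamma v)^{2/3}\le v+\Gamma\sqrt v$. Set

$$v=\rho/q,\qquad G=\Phi(v)/v\ge1,\qquad\beta=\frac q{24G}.$$

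Since we may assume $\Lambda<c_1b^2$, we have $Gv=\Phi(v)\le2\Lambda\le b^2/192$. Therefore

$$\frac{\log(4|\mathcal C|/\delta)}m\le\frac{8\ell}n\le\frac{8qv}{b^2}\le\beta .$$

Condition on the first two parts and apply Proposition 4.10 to the third, with $g=g^\circ$ and $\delta'=\delta/4$. Take $T=T_1$ if $G=|\mathcal D|$, and $T=T_2$ otherwise. In both cases $\mathcal E(T)\le CGv$.

**Step 7: loading the remaining deficit.** Since $f_\alpha$ is solvent, $IS_T\ge-\xi_1-\xi_2-\xi_3$, where

$$\xi_1=\mathbb E_x(g^\circ-T)_+,\qquad\xi_2=\mathbb E_x|g^\circ-f^\circ|,\qquad\xi_3=\mathbb E_x|f^\circ-f_\alpha| .$$

We choose deterministic $h_j$ with $\mathbb P_X(\xi_j>h_j)\le q/3$.

*First term.* If $G=|\mathcal D|$, then $\mathbb P_X(\xi_1>0)\le8G\beta=q/3$, and we take $h_1=0$. Otherwise Cauchy–Schwarz gives $\mathbb E\xi_1\le C\sqrt{\rho\beta}$, so $h_1=C\sqrt{v/G}$ works by Markov's inequality. If $G=1/\alpha$, then $\Psi(v/G)\le v/(G\alpha^2)=Gv$. If $G=1+(\Gamma^2/v)^{1/3}$, then $\Gamma\le G^{3/2}\sqrt v$, so $\Psi(v/G)\le v/G+Gv$. In every case $\Psi(h_1^2)\le CGv$.

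*Second term.* By (4), $h_2=Cv/b$ works. Since $v\le b^2$ and $\Gamma\le b$, we have $\Psi(h_2^2)\le h_2^2+\Gamma h_2\le Cv$.

*Third term.* Since $\mathbb E\xi_3^2\le\omega$, the choice $h_3=\sqrt{3\omega/q}$ works, and $\Psi(h_3^2)\le3\Psi(\omega/q)$.

Output $\hat f=T^h$ from Proposition 4.9, with $h=h_1+h_2+h_3$. Its insolvent fraction is at most $q$, and

$$\mathcal E(\hat f)\le2\mathcal E(T)+9\sum_j\Psi(h_j^2)\le C\Lambda .$$

The failure probabilities sum to at most $\delta$. ∎

### A.3 Theorem 4.5 (iii) Proof

All claims in this proof take values in $\{0,\sigma^2/b\}$. Let $K_y$ be the law on this set with mean $y\le b$. Its second moment is at most $\sigma^2$. For $y,y'\in[b/2,3b/4]$,

$$\chi^2(K_{y'}\|K_y)=\frac{(y-y')^2}{y(\sigma^2/b-y)}\le\frac{8(y-y')^2}{\sigma^2}. \tag{7}$$

We need two lemmas. The first hides a small set of elevated means, using lines over a finite field and the standard second-moment method.

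**Lemma A.1.** Let $L=2^s\ge2$, $0<H\le b/4$, $H^2\le10^{-3}Lr_n$ and $\delta\le1/64$. There are a finite set $\mathcal Z$, partitioned into columns of size $L$, and a family $\mathcal S$ of subsets, each meeting every column at most once, with the following properties.

(a) The class $\{H\mathbf 1_S:S\in\mathcal S\}$ satisfies the covering bound of Assumption 4.2.

(b) Let $\nu$ be uniform on $\mathcal Z$. Under $Q_S$, let $Z\sim\nu$ and $Y\mid Z\sim K_{b/2+H\mathbf 1_S(Z)}$. No randomized rule turns $n$ draws into a function $\phi:\mathcal Z\to[0,1]$ such that, for every $S\in\mathcal S$, with probability at least $1-2\delta$,

$$L\,\nu\big((1-\phi)\mathbf 1_S\big)\le\tfrac1{16}\qquad\text{and}\qquad\nu\big(\phi\mathbf 1_{S^c}\big)\le\tfrac1{16}. \tag{8}$$

*Proof.* Put

$$J=\max\{J_1,J_2\},\qquad J_1=\lfloor V/4\rfloor,\qquad J_2=\Big\lfloor\frac{V\log(Ab/H)}{3s}\Big\rfloor .$$

Let $\mathcal Z$ consist of $J$ disjoint blocks, each a copy of $I\times\mathbb F_L$, where $I\subset\mathbb F_L$ has $s$ elements. The columns are the sets $\{i\}\times\mathbb F_L$. A *line* is the graph over $I$ of an affine map of $\mathbb F_L$. Lines of distinct maps share at most one point. A member of $\mathcal S$ is, within each block, either empty or a line.

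For (a), one center suffices if $b\epsilon\ge H$, so suppose $b\epsilon<H$. If $J=J_2$, then

$$\log|\mathcal S|\le J\log(L^2+1)\le3Js\le V\log(A/\epsilon).$$

If $J=J_1$, note that $\mathcal S$ shatters at most two points in each block. Haussler (1995) bounds the $L^1(Q)$ packing number at scale $\eta\le1$ of a class of VC dimension at most $d$ by $e(d+1)(2e/\eta)^d$. Take $d=2J$ and $\eta=(b\epsilon/H)^2\ge16\epsilon^2$. The logarithm of the covering number is then at most $3J+4J\log(1/\epsilon)\le V\log(A/\epsilon)$.

For (b), let $\gamma=8H^2/\sigma^2$ and $\varepsilon'=10^3H^2/(Lb^2)\le\varepsilon_n$. The definition of $\varepsilon_n$ gives $nb^2\varepsilon'\le\sigma^2(V\log(A/\varepsilon')+\log(1/\delta))$. Since $J\ge V/8$ and $J\ge V\log(Ab/H)/(6s)$,

$$\frac{n\gamma}L\le0.008\Big(V\log L+2V\log\frac{Ab}H+\log\frac1\delta\Big)\le0.008\Big(20Js+\log\frac1\delta\Big). \tag{9}$$

Suppose a rule as in (b) exists.

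*Case 1: $\log(1/\delta)\le20Js$.* By (9), $n\gamma/|\mathcal Z|\le0.32<\frac12\log2$. Draw the blocks of $S$ independently, each empty with probability $1/2$ and otherwise given by a uniform affine map.

Fix $z\in\mathcal Z$ and condition on all blocks other than that of $z$. Let $P_0$ be the sample law when this block is empty. Let $P_1$ be the sample law given $z\in S$, which is a uniform mixture over the $L$ affine maps whose lines pass through $z$. By (7), the likelihood ratios of two lines with $j$ common points have $P_0$-inner product at most $(1+\gamma j/|\mathcal Z|)^n\le2^{j/2}$. Therefore

$$1+\chi^2(P_1\|P_0)\le(1-1/L)\sqrt2+L^{-1/2}<2 .$$

The total variation distance is thus at most $1/2$. Averaging over the other blocks gives

$$\mathbb E[1-\phi(z)\mid z\in S]+\mathbb E[\phi(z)\mid\text{the block of $z$ is empty}]\ge\tfrac12 .$$

The two conditioning events have probabilities $1/(2L)$ and $1/2$. Averaging over $z$ shows that the two quantities in (8) have total expectation at least $1/4$. Both lie in $[0,1]$, so the assumed guarantee bounds this total by $2(1/16+2\delta)\le3/16$, a contradiction.

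*Case 2: $\log(1/\delta)>20Js$.* By (9), $n\gamma/L\le\frac12\log(1/\delta)$. Under $Q_\emptyset^n$, we have $\nu(\phi)\le1/16$ with probability at least $31/32$. For an independent $S$ with a uniform line in every block, $\mathbb E_S[L\nu(\phi\mathbf 1_S)]=\nu(\phi)$ and $L\nu(S)=1$.

By Markov's inequality and averaging, there is such an $S$ for which the event $F=\{L\nu((1-\phi)\mathbf 1_S)>1/2\}$ has $Q_\emptyset^n(F)\ge\frac{31}{32}\cdot\frac78>\frac34$. The guarantee gives $Q_S^n(F)\le2\delta$. Cauchy–Schwarz and (7) now yield

$$\tfrac9{16}\le Q_\emptyset^n(F)^2\le Q_S^n(F)\,(1+\gamma/L)^n\le2\sqrt\delta\le\tfrac14,$$

again a contradiction. ∎

The second lemma hides the composition of each risk class. A *type* $\theta$ is a law of $(D,Y)$. For a fair premium vector $y$, let $\mathcal E_\theta(y)$ be the quantity (3) in a class of type $\theta$.

Take a finite set $\mathcal U$ of cells, each with a finitely supported distribution over types. Let $X$ be uniform on $\mathcal U\times[W]$, and let each $x=(j,w)$ independently draw its type from the distribution of cell $j$. This defines a random law $P$ of $(X,D,Y)$, with mean $\bar P$. A *type average* is an expectation over uniform $x$ and a fresh type from its cell.

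**Lemma A.2.** Fix $n$ and $\delta,q,E_0>0$, and let $W$ be sufficiently large in terms of these and $b$. Suppose an estimator has $\mathcal E(\hat f)\le E_0$ and insolvent fraction at most $q$ with probability at least $1-3\delta/2$, over $P$ and a sample from $P$. Then, on a sample from $\bar P$, with probability at least $1-2\delta$:

- the type average of $\min\{b^2,\mathcal E_\theta(\hat f(x,\cdot))\}$ is at most $2E_0$;
- the type average of the insolvency indicator is at most $2q$.

*Proof.* Given the sample and the estimator's randomness, the types at unsampled points remain independent with their original laws. Rescale each of the two losses to $[0,1]$. By Hoeffding's inequality, its type average exceeds its realized average by at most $\eta+n/W$, except with probability $e^{-2W\eta^2}$. Take $\eta=\frac12\min\{q,E_0/b^2\}$.

Given distinct $X_1,\dots,X_n$, the sample has the same conditional law as under $\bar P^n$. The two sample laws thus differ by at most $n^2/W$ in total variation. Taking $W$ large proves the lemma. ∎

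We now give three constructions. In each, suppose an estimator achieves $\mathcal E(\hat f)\le E_0$ and insolvent fraction at most $q$ with probability at least $1-\delta$, for every admissible distribution. Write $v=r_n/q$.

**Step 1: the term $v$.** Let $L$ be the largest power of two not exceeding $1/(16q)$, and let $H^2=\min\{b^2/16,10^{-3}Lr_n\}$. Take $\mathcal X=\mathcal Z$ from Lemma A.1, with $X$ and $D$ independent and uniform. Let $\mu_D=b/2+H\mathbf 1_S(X)$, and let $\mathcal F_\alpha$ consist of these functions. They are fair, so the model is well specified.

Put $\phi(x)=\mathbf 1\{\mathbb E_x\hat f\ge b/2+H\}$, which is computable because $D$ is uniform. On the success event, $\nu((1-\phi)\mathbf 1_S)\le q\le1/(16L)$ and $H^2\nu(\phi\mathbf 1_{S^c})\le E_0$. Lemma A.1 forces

$$E_0>H^2/16\ge c\min\{b^2,v\}.$$

**Step 2: two types that make loading expensive.** Suppose $\Gamma>0$, and recall $t_0$ from Section A.1. The *binding* type is the extremal two-group law of that section. The *top* type has $D=d_2$ with mean $t_0$.

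Any fair vector with $y_1=\alpha t_0$ and $y_2=t_0$ is optimal for both types. For a general fair $y$, (3) gives

$$\mathcal E_{\rm bind}(y)\ge\frac{2\Gamma}{1+\alpha}(y_1-\alpha y_2)\ge\Gamma(y_1-\alpha y_2),\qquad\mathcal E_{\rm top}(y)=(y_2-t_0)^2 .$$

Since $y_1-\alpha t_0=(y_1-\alpha y_2)+\alpha(y_2-t_0)$, for $h>0$ we have

$$y_1\ge\alpha t_0+h\quad\Longrightarrow\quad\max\{\mathcal E_{\rm bind}(y),\mathcal E_{\rm top}(y)\}\ge\tfrac14\min\{\Gamma h,h^2/\alpha^2\}. \tag{10}$$

All lower bounds on $\mathcal E_\theta$ used below are at most $b^2$, so the truncation in Lemma A.2 does not affect them.

**Step 3: the term $\Phi(v)$.** Let $G_0=\min\{|\mathcal D|,1/\alpha,(\Gamma^2/v)^{1/3}\}$, so that $\Phi(v)\le(1+G_0)v$. If $G_0<4$, Step 1 already gives $E_0\ge c\min\{b^2,\Phi(v)\}$.

Otherwise, choose a power of two $G\in(G_0/4,G_0/2]$. Let $L$ be the largest power of two not exceeding $G/(128q)$, and set $H^2=10^{-6}Gv$. Then $G\ge2$ divides $L$, and

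$$G+2\le|\mathcal D|,\quad\alpha\le\tfrac14,\quad G\alpha\le\tfrac12,\quad GH\le10^{-3}\Gamma,\quad H^2\le10^{-3}Lr_n .$$

In particular $H\le b/4$, so Lemma A.1 applies. Split each column into cells of $G$ points, labeled $3,\dots,G+2$. This identifies $\mathcal Z$ with $\mathcal U\times\{3,\dots,G+2\}$, and each $S$ contains at most one point of each cell.

For $x=(j,w)$, define

$$f_S(x,d_1)=\alpha t_0,\qquad f_S(x,d_2)=t_0,\qquad f_S(x,d_k)=b/2+H\mathbf 1_S(j,k)\quad(3\le k\le G+2),$$

with value $b/2$ for any remaining groups. Since $\alpha t_0\le0.3b$ and $t_0\ge0.8b$, these premiums are fair, and they lie in $[a,b]$. They differ only through $H\mathbf 1_S$, so $\mathcal F_\alpha=\{f_S\}$ satisfies Assumption 4.2.

Let $k(j)$ be the label of the point of $S$ in cell $j$, or $3$ if there is none. Give cell $j$ the following types:

- the binding and top types, with probability $1/4$ each;
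- a *mixed* type, with probability $(G+1)/(4G)$, containing $d_1$ and $d_{k(j)}$ in the proportion $G:1$;
- for each of the other $G-1$ labels $k$, a type containing only $d_k$, with probability $1/(4G)$.

Except in the binding type, the means equal $f_S$. Thus $\mathcal E(f_S)=0$ for every realization of $P$.

Under $\bar P$, each label has probability $1/(4G)$ in each cell, and the law restricted to $D\in\{d_1,d_2\}$ does not depend on $S$. So $\bar P$ is a mixture of a fixed law, with weight $3/4$, and of $Q_S$ with an independent uniform $w$. A sample from $\bar P$ can therefore be simulated from $n$ draws from $Q_S$.

Call $(x,k)$ *covered* if

$$\hat f(x,d_1)\ge\alpha t_0+\frac H{2G}\qquad\text{or}\qquad\hat f(x,d_k)\ge\frac b2+\frac H2 .$$

Let $\phi(j,k)$ be the fraction of $w$ for which $((j,w),k)$ is covered. We check (8) on the event of Lemma A.2.

If $(j,k)\in S$ and $(x,k)$ is uncovered, the mixed type is insolvent at $x$, because

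$$G\big(\hat f(x,d_1)-\alpha t_0\big)+\big(\hat f(x,d_k)-b/2-H\big)<0 .$$

That type has probability at least $1/4$, and $|\mathcal Z|=G|\mathcal U|$. Hence $\frac G4\nu((1-\phi)\mathbf 1_S)\le2q$, which gives the first inequality in (8).

If the first covering condition holds at $x$, apply (10) with $h=H/(2G)$. The excess risk at $x$, averaged over types, is then at least $H^2/16$. If that condition fails, each covered label outside $S$ contributes at least $\frac1{4G}\cdot\frac{H^2}4$. In either case the average is at least $H^2/16$ times the fraction of labels that are covered and outside $S$. Thus

$$\frac{H^2}{16}\,\nu(\phi\mathbf 1_{S^c})\le2E_0 .$$

Lemma A.1 forces $E_0>H^2/512\ge c\,\Phi(v)$.

**Step 4: the term $\Psi(\omega/q)$.** Suppose $\omega>0$ and, first, $\Gamma>0$. Put $h^2=\min\{\omega/(5q),b^2/16\}$. Let $\mathcal F_\alpha$ contain only the premium $f^\circ$ that equals $t_0$ on $d_2$ and $\alpha t_0$ on all other groups. Use one cell with these types:

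- the binding and top types, with probability $1/4$ each;
- a *low* type containing only $d_1$, with mean $\alpha t_0$ and probability $1/2-4q$;
- a *raised* type containing only $d_1$, with mean $\alpha t_0+h$ and probability $4q$.

The means are admissible because $a\le\alpha t_0\le3b/4$. For large $W$, with probability at least $1-\delta/2$, the raised type occupies a fraction at most $5q$ of the classes. On that event $\mathcal E(f^\circ)\le5qh^2\le\omega$, so Lemma A.2 applies.

Its insolvency bound forces $\hat f(x,d_1)\ge\alpha t_0+h$ for at least half of all $x$. The low type and (10) then give

$$2E_0\ge\tfrac12\cdot\tfrac14\Big(h^2+\tfrac14\min\{\Gamma h,h^2/\alpha^2\}\Big)\ge\frac{\Psi(h^2)}{32}\ge c\min\{b^2,\Psi(\omega/q)\}.$$

If $\Gamma=0$, take $f^\circ\equiv b/2$, replace $\alpha t_0$ by $b/2$, and replace the binding and top types by the low type. The same bound follows because $\Psi(h^2)=h^2$.

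**Step 5: combining results.** One of $\min\{b^2,\Phi(v)\}$ and $\min\{b^2,\Psi(\omega/q)\}$ is at least $\Lambda/2$. For a small enough universal $c$, the corresponding construction rules out $E_0=c\Lambda$. ∎

### A.4 Corollary 4.8 Proof

For (i), use $\hat f_0$ from (6), or the constant $b$ if $\varepsilon_n\ge c_1$. Since $f_\alpha$ is solvent, every fair $f$ satisfies $(-IS_f(x))_+\le\mathbb E_x|f-f_\alpha|$. Hence $\mathbb E(-IS_f)_+^2\le\mathcal E(f)$, and Markov's inequality gives the claim.

For (ii), assume $\epsilon_\mu>0$. Repeat Step 1 of Section A.3 with $H=\min\{\epsilon_\mu,b/4\}$ and $L$ large enough that $H^2\le10^{-3}Lr_n$. The estimates $\hat\mu_k\equiv b/2$ and $\hat p_{k|x}\equiv1/|\mathcal D|$ satisfy Assumption 4.4 for every $S$ and carry no information about $S$. Exact solvency gives $\nu((1-\phi)\mathbf 1_S)=0$, so Lemma A.1 forces $E_0>H^2/16$. ∎

### A.5 Proposition 4.9 Proof

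We give two constructions and use the one corresponding to the smaller term of $\Psi(h^2)$.

The first is $f+h$. Proposition 4.1 gives $\mathbb E[f-\mu_D]\le\sqrt{\mathcal E(f)}+\Gamma$, so

$$\mathcal E(f+h)=\mathcal E(f)+h^2+2h\,\mathbb E[f-\mu_D]\le2\mathcal E(f)+2(h^2+\Gamma h).$$

For the second, let $\underline f(x)=\min_df(x,d)$. Where $\underline f(x)\ge h$, use $(1+s)f$ with $s=h/\underline f(x)\le1$. Fairness gives $h\le sf\le h/\alpha$. By (3),

$$\mathcal E_x\big((1+s)f\big)\le2\,\mathbb E_x(f-f_\alpha)^2+\frac{2h^2}{\alpha^2}+4\,\mathbb E_x[uf]=2\mathcal E_x(f)+\frac{2h^2}{\alpha^2}.$$

Where $\underline f(x)<h$, use $f+h$. There $IS_f(x)\le\max_df(x,d)\le h/\alpha$, so

$$\mathcal E_x(f+h)=\mathcal E_x(f)+h^2+2h\,IS_f(x)\le\mathcal E_x(f)+\frac{3h^2}{\alpha^2}.$$

Integrating over $x$ completes the proof. ∎

### A.6 Proposition 4.10 Proof

**Step 1: bounding the risk of a tail average.** For a probability distribution $\pi$ on $\mathcal C$ and $z=(x,d)$, let $F_s(z)$ be the lower $s$-quantile of $f(z)$ under $f\sim\pi$. Define

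$$T_\pi=\frac2\beta\int_{1-\beta/2}^1F_s\,ds .$$

Quantiles are monotone and positively homogeneous, so each $F_s$ is fair, and so is $T_\pi$. For uniform $s$, the variable $F_s(z)$ has the same law as $f(z)$. Fubini's theorem gives

$$\int_0^1\mathcal E(F_s)\,ds=\sum_f\pi(f)\,\mathcal E(f)\le\rho .$$

The integrand is nonnegative by Proposition 4.1. Convexity of $\mathcal E$ therefore yields $\mathcal E(T_\pi)\le2\rho/\beta$.

Also $T_\pi\ge\sum_f\pi(f)f$, and every member of $\mathcal C$ lies within $\sqrt\rho$ of $f_\alpha$. Hence $\|(g-T_\pi)_+\|\le2\sqrt\rho$ for all $g\in\mathcal C$.

**Step 2: choosing the weights.** Call $f$ *exposed* at $z$ under $\pi$ if $\pi\{f':f'(z)\ge f(z)\}\le\beta$. The exposed premiums have total mass at most $\beta$, as one sees by considering the one with the lowest value at $z$.

Start with unit weights, and let $\pi_i$ be the normalized weights before observation $Z_i=(X_i,D_i)$. After this observation, double the weight of every premium exposed at $Z_i$ under $\pi_i$. Set $T_2=T_{\bar\pi}$, where $\bar\pi=m^{-1}\sum_{i\le m}\pi_i$.

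Fix $g\in\mathcal C$. Let $I_i$ indicate that its weight is doubled at step $i$, and let $p_i$ be the conditional probability of this given the past. The total weight grows by a factor of at most $1+\beta$ per step, so $2^{\sum_iI_i}\le|\mathcal C|e^{\beta m}$. Moreover,

$$\mathbb E[2^{-I_i}\mid\text{past}]=1-p_i/2\le e^{-p_i/2},$$

so $\prod_i2^{-I_i}e^{p_i/2}$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta'$,

$$\tfrac12\sum_ip_i\le\beta m+\log(|\mathcal C|/\delta').$$

If $g(z)>T_2(z)$, then $g(z)$ exceeds the $(1-\beta/2)$-quantile under $\bar\pi$, so $\bar\pi\{f:f(z)\ge g(z)\}\le\beta/2$. Thus $g$ is exposed at $z$ under at least half of the $\pi_i$. Integrating over $z$ gives

$$\mathbb P_{X,D}(g>T_2)\le\frac2m\sum_ip_i\le4\beta+\frac{4\log(|\mathcal C|/\delta')}m .$$

**Step 3: covering all groups.** To construct $T_1$, double a weight whenever the premium is exposed at $(X_i,d)$ for at least one $d$. The total weight now grows by a factor of at most $1+|\mathcal D|\beta$ per step. If $g(x,d)>T_1(x,d)$ for some $d$, then $g$ is exposed at this $(x,d)$ under at least half of the $\pi_i$. The argument of Step 2 therefore gives the stated bound for $T_1$. ∎
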